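# A Sharp Lower Bound on Jacobian Evaluations for the Local Solution of Nonlinear Systems with Ill-Conditioned Saddle Point Jacobian Matrices

Claude

*Autonomous unpublished manuscript*

The local convergence theorems for the Newton-PGSS and modified Newton-PGSS methods concern a ball that shrinks as the bound $\gamma$ on the inverse Jacobian grows. We determine how fast any method can converge from a ball that does not shrink. The systems have arbitrary dimension, and their saddle point Jacobians are bounded and Hölder continuous, with a uniformly positive definite leading block. The initial error is at most a fixed, sufficiently small number $r$. A method takes a fixed number $m$ of function values per Jacobian, and linear algebra is not counted. We prove that the worst-case number of Jacobians needed to reach error $r/3$, or any fixed negative power of $\gamma$, is
$$\Big(\frac{2^m}{2^m-1}+o(1)\Big)\frac{\ln\gamma}{\ln\ln\gamma},\qquad\gamma\to\infty .$$
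The lower bound comes from quadratic systems and covers deterministic and randomized methods. It is attained by an explicit shifted iteration followed by Newton steps. Asymptotically, a second step with the same Jacobian saves one third of the Jacobians, and no fixed number of steps saves one half.

## 1. Introduction

This paper concerns the cost of solving
$$F(x)=0,\qquad x=(u,\lambda)\in\mathbb R^n\times\mathbb R^q,\quad q<n,\tag{1}$$
where $F=(F_1,F_2)$ is continuously differentiable and
$$F'(x)=\begin{pmatrix}A(x)&B(x)\\-B(x)^T&0\end{pmatrix}.\tag{2}$$
The block $A(x)$ is positive definite but need not be symmetric, and $B(x)$ has full column rank. Such systems come from incompressible flow and from equality constrained optimization.

The Newton method uses one function value with each Jacobian. The modified Newton method [1] keeps each Jacobian for $m$ steps and has order $m+1$ on smooth nonsingular problems. Xiao, Wu, and Zhang [2] combined these outer iterations, for $m=1$ and $m=2$, with the preconditioned generalized shift-splitting (PGSS) iteration [3]. Under a Hölder condition with exponent $p$, they stated local convergence theorems on balls of radius $O(\gamma^{-1/p})$, where $\|F'(x_*)^{-1}\|\le\gamma$. These balls collapse when $B$ is nearly rank deficient. We ask what rate is possible on a ball independent of $\gamma$, and how much the modified method can gain there.

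Two lines of work are close to this question. Stabilized SQP methods [4, 5] converge superlinearly even when $B$ loses rank; see [6, 7] for recent developments. Their analyses rest on error bounds or related regularity conditions, whose constants are not uniform in $\gamma$. Newton proximal extragradient methods [8] and their frozen-Jacobian versions [9] apply to general monotone or convex-concave problems, at a cost that is a power of the inverse accuracy or of the condition number. Lower bounds of power type are known for convex minimization [10], for minimax problems [11], and for minimization with frozen Hessians [12]. To our knowledge, no sharp bound was known for the class (2).

Put
$$\theta=1-2^{-m}.$$
Under Assumption 1 below, for fixed $m$ and a fixed small initial radius, we show that the best error in $u$ that $N$ Jacobians can guarantee, uniformly in $\gamma$ and in the dimension, lies between
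$$(CN)^{-\theta N/2}\quad\text{and}\quad N^{-\theta N/2}.$$
Thus uniform superlinear convergence is possible, but no order greater than one is. The lower bound applies to both methods of [2], with any shifts, forcing terms, and inner iteration counts.

Several ingredients are borrowed. Our iteration combines the stabilized SQP matrix [4] with the extragradient correction of Solodov and Svaiter [13], applied only to the multiplier. Deducing rates $N^{-cN}$ from a summability estimate is familiar from quasi-Newton theory [14]. The lower bound uses a resisting oracle [15] and random rotations of the layers of a chain, as in [16] and the work cited there. What is new is the quadratic chain and the shift rule, whose exponents agree exactly.

Section 2 defines the class of methods. Section 3 presents the shifted iteration, and Section 4 proves its local convergence. Section 5 constructs the example that gives the lower bound. Section 6 determines the optimal number of Jacobians, and Section 7 concludes.

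## 2. Preliminaries

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. After a translation and a scaling, the initial guess is $x_0=0$ and the domain is
$$\mathbb D=\{(u,\lambda):\|u\|<1,\ \|\lambda\|<1\}.$$

For a linear system $Jd=f$ with a matrix of the form (2), the PGSS iteration used in [2] reads
$$(\Omega+J)d^{(l+1)}=(\Omega-J)d^{(l)}+2f,\qquad\Omega=\operatorname{diag}(\alpha I,\beta I).$$
Inner iterations of this kind acquire no new information about $F$. We therefore count only evaluations.

**Definition 1.** An *$m$-step method with $N$ Jacobians* chooses points $y_0,\dots,y_{mN}\in\mathbb D$ in turn. For $t<mN$ it receives $F(y_t)$, and also $F'(y_t)$ if $m$ divides $t$. Its output is $y_{mN}$. Each point is a measurable function of the earlier answers and, for a randomized method, of an independent random seed. The method is defined in all dimensions and may know the constants of the problem class.

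Newton-PGSS is a one-step method and modified Newton-PGSS is a two-step method, as long as their iterates stay in the domain.

For $t\ge1$ we write
$$b(t)=m\Big\lfloor\frac{t-1}{m}\Big\rfloor,\qquad e_t=2^{\,1-(t-b(t))}.$$
Thus $b(t)$ is the index of the last Jacobian available when the $t$th point is chosen. The exponents $e_t$ run cyclically through $1,\frac12,\dots,2^{1-m}$.

## 3. The Shifted Modified Newton Method

Each step of the following method solves one system with the PGSS matrix $\Omega+J$, with $\alpha=0$ and a variable $\beta$.

> **Algorithm 1** (shifted modified Newton method).
>
> (1) Choose positive constants $C_0,a_0,\beta_0$. Set $x_0=(u_0,\lambda_0)=0$ and $z_0=0\in\mathbb R^q$.
>
> (2) For $t=1,2,\dots$ do:
>
> (2.1) Set $\beta_t=C_0\,a_{t-1}^{e_t}\,\beta_{t-1}$ and $\Omega_t=\operatorname{diag}(0,\beta_tI)$.
>
> (2.2) Solve
> $$\big(\Omega_t+F'(x_{b(t)})\big)d_t=-F(x_{t-1})-\big(0,\ \beta_t(\lambda_{t-1}-z_{t-1})\big),\tag{3}$$
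> and set $x_t=(u_t,\lambda_t)=x_{t-1}+d_t$.
>
> (2.3) Set $a_t=\frac12a_{t-1}+\|\lambda_t-z_{t-1}\|$ and $z_t=z_{t-1}-F_2(x_t)/\beta_t$.

The matrix in (3) has a positive definite symmetric part, so it is nonsingular. The value $F(x_t)$ used in step (2.3) is the one needed by the next step. Hence Algorithm 1 is an $m$-step method that produces $x_{mN}$ with $N$ Jacobians.

## 4. Local Convergence of the Shifted Modified Newton Method

**Assumption 1.** Let $\delta>1$, $K>0$, $p\in(0,1]$, $r\in(0,1)$, and $\gamma\in[1,\infty]$. The map $F\in C^1(\mathbb D)$ has a Jacobian of the form (2), with $B(x)$ of full column rank, and satisfies the following.

(A1) *Boundedness.* For all $x\in\mathbb D$ and $v\in\mathbb R^n$,
$$v^TA(x)v\ge\|v\|^2,\qquad\max\{\|A(x)\|,\|B(x)\|\}\le\delta .$$

(A2) *Hölder continuity.* For all $x,x'\in\mathbb D$,
$$\max\{\|A(x)-A(x')\|,\|B(x)-B(x')\|\}\le K\|x-x'\|^p .$$

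(A3) *The solution.* There is a zero $x_*=(u_*,\lambda_*)$ with $\|x_*\|\le r$ and $\|F'(x_*)^{-1}\|\le\gamma$.

**Remark 1.** The definiteness constant of $A$ has been normalized to one by scaling $F$. Condition (A2) is the two-point condition used for the semilocal analysis in [2]; the local analysis there imposes it only with $x'=x_*$. The value $\gamma=\infty$ means that no bound on the inverse is prescribed.

The zero block in (2) forces more regularity than (A2) states.

**Lemma 1.** *Under Assumption 1, $B$ depends only on $u$, and $F_1(u,\lambda)=F_1(u,0)+B(u)\lambda$. For $x,x'\in\mathbb D$,*
$$\|B(u)-B(u')\|\le K\|u-u'\|,\qquad\|A(x)-A(x')\|\le K\big(\|u-u'\|^p+\|\lambda-\lambda'\|\big),\tag{4}$$
$$\langle F(x)-F(x'),x-x'\rangle\ge\|u-u'\|^2.\tag{5}$$

*Proof.* Since $\partial_\lambda F_2=0$, both $F_2$ and $B=-(\partial_uF_2)^T$ are independent of $\lambda$. Integrating $\partial_\lambda F_1=B(u)$ gives the formula for $F_1$.

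It follows that $u\mapsto B(u)\lambda$ is differentiable, with derivative $A(u,\lambda)-A(u,0)$. This derivative is linear in $\lambda$, and by (A2) its norm is at most $K$ for $\|\lambda\|<1$. Its norm is therefore at most $K\|\lambda\|$. Together with (A2), this gives (4). Finally, $(v,\nu)^TF'(x)(v,\nu)\ge\|v\|^2$, and integration along a segment gives (5). ∎

**Lemma 2.** *Let $J$ have the form (2), with $A$ as in (A1) and $B$ of full column rank. Then $\sigma_{\min}(B)^2\ge1/\|J^{-1}\|$. If $0<\sigma\le\min\{1,\sigma_{\min}(B)\}$ and $J(v,\nu)=(f_1,f_2)$, then*
$$\|v\|+\sigma\|\nu\|\le5\delta^2\big(\|f_1\|+\|f_2\|/\sigma\big).\tag{6}$$
*In particular, $\|J^{-1}\|\le10\delta^2/\sigma^2$.*

*Proof.* Put $\phi=\|f_1\|+\|f_2\|/\sigma$. We have
$$\sigma\|\nu\|\le\|f_1\|+\delta\|v\|,\qquad\|v\|^2\le\|f_1\|\|v\|+\|f_2\|\|\nu\|.$$
Hence $\|v\|^2\le\delta\phi\|v\|+\phi^2$. So $\|v\|\le2\delta\phi$ and $\sigma\|\nu\|\le3\delta^2\phi$, which proves (6).

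Now take $(f_1,f_2)=(0,w)$ with $\|w\|=1$. Then $\|v\|^2\le\|\nu\|\le\|J^{-1}\|$ and $1=-\langle Bw,v\rangle\le\|Bw\|\|v\|$. This proves the first assertion. ∎

**Theorem 1.** *Define*
$$C_0=4^{m+6}\max\{1,K\}^2,\qquad a_0=\tfrac12\big(4^{1/p}C_0\big)^{-2^{m-1}},\qquad\beta_0=a_0^{2/p},\qquad r_0=\frac{a_0\beta_0}{16\delta}.$$
*Under Assumption 1 with $r\le r_0$, the iterates of Algorithm 1 stay in $\mathbb D$, and for every $N\ge1$,*
$$\|u_{mN}-u_*\|\le N^{-\theta N/2},\qquad\|\lambda_{mN}-\lambda_*\|\le\delta\sqrt\gamma\,N^{-\theta N/2}.\tag{7}$$

*Proof.* Put $w_t=\lambda_t-z_t$. We prove by induction that $x_t\in\mathbb D$, that
$$\|w_t\|\le\frac{a_t}8,\qquad\|F_1(x_t)\|\le\frac{\sqrt{\beta_t}\,a_t}8,\qquad\|F_2(x_t)\|\le2\beta_ta_t,\tag{8}$$
$$\|z_t-\lambda_*\|^2+\frac{a_t^2}4+\sum_{j=1}^t\Big(\frac7{32}a_j^2+\frac{\|u_j-u_*\|^2}{\beta_j}\Big)\le\frac{a_0^2}2,\tag{9}$$
and that, for $t\ge1$,
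$$\|\lambda_t-\lambda_{t-1}\|\le a_t,\qquad\|u_t-u_{b(t)}\|\le\sqrt{\beta_t}\,a_t^{e_t/2}.\tag{10}$$
For $t=0$, (8) and (9) follow from $w_0=0$, $\|F(0)\|\le2\delta r\le a_0\beta_0/8$, and $r\le a_0/2$.

Assume the assertions up to $t-1$. By (9), $a_j\le2a_0<\frac14$ for $j<t$. So $\beta_j\le4^{-1/p}\beta_{j-1}$ for $1\le j\le t$. Also $a_j\ge a_{j-1}/2$ for these $j$. Therefore
$$C_0a_{t-1}\beta_{t-1}\le\beta_t\le\beta_{t-1}\le1,\qquad\beta_t^{p/2}\le2^{-t}a_0\le a_t.\tag{11}$$
Write $b=b(t)$, $d_t=(s,\nu)$, and $\rho=\|u_{t-1}-u_b\|$. Either $t=b+1$ and $\rho=0$, or $b(t-1)=b$ and $e_t=e_{t-1}/2$. In both cases,
$$\rho\le\sqrt{\beta_{t-1}}\,a_{t-1}^{e_t}=\sqrt{\beta_t/C_0}\;a_{t-1}^{e_t/2}.\tag{12}$$

*Step 1: the size of the step.* Take the inner product of (3) with $d_t$ and use (8). This gives
$$\|s\|^2+\beta_t\|\nu\|^2\le\phi_1\|s\|+\phi_2\|\nu\|,\qquad\phi_1=\tfrac18\sqrt{\beta_{t-1}}\,a_{t-1},\quad\phi_2=\tfrac{17}8\beta_{t-1}a_{t-1}.$$
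By the Cauchy–Schwarz inequality and (11),
$$\|\nu\|\le\frac{\phi_1}{\sqrt{\beta_t}}+\frac{\phi_2}{\beta_t}\le\frac1{8\sqrt{C_0}}+\frac{17}{8C_0}\le\frac14 .$$
Since $\lambda_t-z_{t-1}=\nu+w_{t-1}$, we have $\|\nu\|\le a_t\le\|\nu\|+a_{t-1}\le1$. Using $a_{t-1}\le2a_t$, we then obtain
$$\|s\|^2\le\phi_1^2+2\phi_2\|\nu\|\le5\beta_{t-1}a_{t-1}a_t\le5\beta_ta_t/C_0.\tag{13}$$
In particular, $\|s\|\le\frac14$. By (8) and (9), both components of $x_{t-1}$ have norm at most $2a_0$. Hence $x_t\in\mathbb D$.

Estimates (12) and (13) give $\rho\|s\|\le\sqrt{10}\,\beta_ta_t/C_0$, and therefore
$$\rho+\|s\|\le4\sqrt{\beta_t/C_0}\;a_t^{e_t/2},\qquad(\rho+\|s\|)\|s\|\le9\beta_ta_t/C_0.\tag{14}$$
This proves (10).

*Step 2: the linearization error.* Let
$$(R_1,R_2)=\int_0^1\big(F'(x_{t-1}+\tau d_t)-F'(x_b)\big)d_t\,d\tau .$$
By (3) and step (2.3),
$$F_1(x_t)=R_1,\qquad F_2(x_t)=R_2-\beta_t(\lambda_t-z_{t-1}),\qquad w_t=R_2/\beta_t .$$
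For $x$ on the segment from $x_{t-1}$ to $x_t$, (4) gives $\|B(x)-B(x_b)\|\le K(\rho+\|s\|)$. By (4), (10), (11), and (14), we also have
$$\|A(x)-A(x_b)\|\le K\Big(\beta_t^{p/2}+\sum_{j=b+1}^ta_j\Big)\le2^mKa_t,$$
because $a_j\le2^{t-j}a_t$. Consequently,
$$\|R_1\|\le2^{m+1}Ka_t(\rho+\|s\|)\le\frac{\sqrt{\beta_t}\,a_t}8,\qquad\|R_2\|\le K(\rho+\|s\|)\|s\|\le\frac{\beta_ta_t}8 .$$
This proves (8).

*Step 3: descent.* Apply (5) to $x_t$ and $x_*$. Since $F_2(x_t)=\beta_t(z_{t-1}-z_t)$, we get
$$\|u_t-u_*\|^2\le\|F_1(x_t)\|^2+2\beta_t\langle z_{t-1}-z_t,\lambda_t-\lambda_*\rangle .$$
Moreover,
$$2\langle z_{t-1}-z_t,\lambda_t-\lambda_*\rangle=\|z_{t-1}-\lambda_*\|^2-\|z_t-\lambda_*\|^2-\|\lambda_t-z_{t-1}\|^2+\|w_t\|^2 .$$
The definition of $a_t$ gives $\|\lambda_t-z_{t-1}\|^2\ge a_t^2/2-a_{t-1}^2/4$. With (8), these relations yield
$$\frac{\|u_t-u_*\|^2}{\beta_t}+\|z_t-\lambda_*\|^2+\frac{15}{32}a_t^2\le\|z_{t-1}-\lambda_*\|^2+\frac{a_{t-1}^2}4 .$$
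This proves (9) and completes the induction.

*Step 4: the rate.* By (9), $\sum_{t\ge0}a_t^2\le4a_0^2$. For each $i=1,\dots,m$, the arithmetic-geometric mean inequality gives
$$\prod_{k=0}^{N-1}a_{km+i-1}\le\big(2a_0/\sqrt N\big)^N .$$
Since $\sum_{i=1}^m2^{-i}=\theta$, it follows that
$$\beta_{mN}\le\prod_{i=1}^m\Big(C_0(2a_0)^{2^{1-i}}N^{-2^{-i}}\Big)^N\le N^{-\theta N}.$$
By (9), $\|u_t-u_*\|\le a_0\sqrt{\beta_t}$, which gives the first bound in (7). By Lemma 1 and (8),
$$\|B(u_*)(\lambda_t-\lambda_*)\|=\|F_1(u_*,\lambda_t)\|\le\|F_1(x_t)\|+\delta\|u_t-u_*\|\le\delta\sqrt{\beta_t}.$$
Lemma 2 now gives the second bound. ∎

To reach higher accuracy we switch to the Newton method.

**Lemma 3.** *Let Assumption 1 hold with $r\le\frac12$ and $\gamma<\infty$, and put*
$$E(x)=\sqrt\gamma\,\|u-u_*\|+\|\lambda-\lambda_*\|.$$
*There is $c=c(\delta,K,p)>0$ such that, from any $x$ with $E(x)\le c$, the Newton method reaches error $\varepsilon<1/10$ in $O(\ln\ln(1/\varepsilon))$ steps, uniformly in $\gamma$.*

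*Proof.* Choose $c\le\min\{1/4,1/(2K)\}$ with $50\delta^2Kc^p\le\frac12$. Write $\sigma=\gamma^{-1/2}$ and $E=E(x)$. Then $x\in\mathbb D$, and Lemmas 1 and 2 give $\sigma_{\min}(B(u))\ge\sigma/2$. The Newton iterate $x^+$ satisfies
$$F'(x)(x^+-x_*)=\int_0^1\big(F'(x)-F'(x_*+\tau(x-x_*))\big)(x-x_*)\,d\tau=:(f_1,f_2).$$
By (4), $\|f_1\|\le3K\sigma E^{1+p}$ and $\|f_2\|\le K\sigma^2E^2$. Applying (6) with $\sigma/2$ gives $E(x^+)\le50\delta^2KE^{1+p}\le E/2$. Iterating this estimate and using $\|x-x_*\|\le E(x)$ proves the lemma. ∎

## 5. A Quadratic Example and the Lower Bound

We construct a chain of constraints in which each function value reveals one new direction. The chain is arranged so that a Jacobian reveals nothing further.

**Example 1.** Fix $m,N\ge1$ and $\delta,K,r$ as in Assumption 1. Put $L=mN$ and
$$\mu=\frac{1+\delta}2,\quad\kappa=\frac{\min\{1,K,\delta-1\}}6,\quad H=\frac{\kappa r}{2\mu},\quad h=\frac{\min\{H,(4m+4)^{-2^{m-1}}\}}{\sqrt L}.$$
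Let $h_t=h$ for $0\le t<L$, and let $h_L=H$. Define
$$\omega_0=h,\qquad\omega_t=\sqrt{h_t\,\omega_{b(t)}\,\omega_{t-1}}\quad(1\le t\le L),\qquad\sigma_t=\frac{\kappa\omega_t}{h_t}\quad(0\le t\le L).$$
Induction gives
$$\omega_{km+i}=h^{1+k\theta}\,h^{1-2^{-i}}\qquad(0\le k<N,\ 0\le i<m).\tag{15}$$
Thus $\omega_0,\dots,\omega_{L-1}$ decrease. Since $h\le H\le1$, we have for all $t\le L$
$$h^{1+\theta N}\le\omega_t\le h,\qquad\kappa h^{1+\theta N}\le\sigma_t\le\kappa.\tag{16}$$

The unknowns are $u=(U_0,\dots,U_L,\xi)$ and $\lambda=(\Lambda_0,\dots,\Lambda_L)$, with $U_t,\Lambda_t\in\mathbb R^{n_t}$. The scalar $\xi$ only serves to make $q<n$. Take a unit vector $v_0\in\mathbb R^{n_0}$ and linear maps
$$O_t:\mathbb R^{n_{b(t)}}\otimes\mathbb R^{n_{t-1}}\to\mathbb R^{n_t},\qquad\|O_t\|\le1,$$
such that each $v_t:=O_t(v_{b(t)}\otimes v_{t-1})$ is a unit vector. Define $g=(g_0,\dots,g_L)$ by
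$$g_0(u)=\sigma_0(\omega_0v_0-U_0),\qquad g_t(u)=\kappa\,O_t(U_{b(t)}\otimes U_{t-1})-\sigma_tU_t,$$
and set
$$F(u,\lambda)=\big(\mu u+g'(u)^T\lambda,\ -g(u)\big).\tag{17}$$

**Lemma 4.** *For every $p\in(0,1]$, the quadratic map (17) satisfies Assumption 1 with*
$$\gamma=18\,\delta^2\kappa^{-2}h^{-2-2\theta N}.$$
*The last blocks of its zero are $U_L^*=\omega_Lv_L$ and $\Lambda_L^*=\frac r2v_L$.*

*Proof.* The bilinear map $Q$ with blocks $O_t(U_{b(t)}\otimes U'_{t-1})$ has norm at most one, because
$$\|Q(u,u')\|^2\le\sum_{t=1}^L\|U_{b(t)}\|^2\|U'_{t-1}\|^2\le\|u\|^2\|u'\|^2 .$$
Hence $F'$ has the form (2) with $B=g'(u)^T$, and on $\mathbb D$ we have $\|A-\mu I\|\le2\kappa$ and $\|B\|\le3\kappa$. Both blocks are Lipschitz with constant $2\kappa$. As $\operatorname{diam}\mathbb D<3$, conditions (A1) and (A2) follow. Apart from its zero $\xi$-column, $g'(u)$ is block triangular with diagonal blocks $-\sigma_tI$. So $B$ has full column rank everywhere.

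The equation $g(u)=0$ gives $U_t^*=\omega_tv_t$, and $F_1=0$ gives $\xi^*=0$. Apart from its zero row,
$$B(u_*)=-\Sigma(I-P),\qquad\Sigma=\operatorname{diag}(\sigma_tI),$$
where $(P\lambda)_L=0$ and, for $t<L$,
$$\|(P\lambda)_t\|\le\frac h{\omega_t}\Big(\omega_{b(t+1)}\|\Lambda_{t+1}\|+\sum_{j:\,b(j)=t}\omega_{j-1}\|\Lambda_j\|\Big).$$
By (15), $h\omega_{b(t+1)}/\omega_t\le h^{2^{1-m}}$. In the sum, $t<j\le t+m$ and $\omega_{j-1}\le\omega_t$. Therefore
$$\|P\|\le(m+1)h^{2^{1-m}}\le\tfrac14 .$$
By (16), $\sigma_{\min}(B(u_*))\ge\frac34\kappa h^{1+\theta N}$.

The equation $F_1=0$ now reads $(I-P)\lambda_*=\bar\lambda$, where $\bar\lambda$ has blocks $\mu h_tv_t/\kappa$. Its last block gives $\Lambda_L^*=\frac r2v_L$. Also,
$$\|\lambda_*\|^2\le\frac{16}9\,\frac{\mu^2}{\kappa^2}(Lh^2+H^2)\le\frac89r^2,\qquad\|u_*\|^2\le(L+1)h^2\le2H^2\le\frac{r^2}9 .$$
Thus $\|x_*\|\le r$, and Lemma 2 gives the stated value of $\gamma$. ∎

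**Theorem 2.** *Fix $m\ge1$, $\delta>1$, $K>0$, $p\in(0,1]$, and $r\in(0,1)$. There is $C=C(m,\delta,K,r)$ with the following property. For every $N\ge1$ and every $m$-step method with $N$ Jacobians, some quadratic map $F$ satisfies Assumption 1 with $\gamma=(CN)^{\theta N}$, and on this map the output $(u,\lambda)$ satisfies*
$$\|u-u_*\|\ge(CN)^{-\theta N/2},\qquad\|\lambda-\lambda_*\|>r/3\tag{18}$$
*with probability at least $9/10$. For a deterministic method, $O(m^2N^2)$ unknowns suffice.*

*Proof.* We use Example 1, in which $h$ is a constant multiple of $N^{-1/2}$. For a large enough $C$, the value of $\gamma$ in Lemma 4 is at most $(CN)^{\theta N}$, and $\omega_L/2\ge(CN)^{-\theta N/2}$. By Lemma 4, it suffices to make the last blocks of the output $y_L$ satisfy
$$|\langle U_L,v_L\rangle|\le\omega_L/2,\qquad|\langle\Lambda_L,v_L\rangle|<r/6.\tag{19}$$

*Deterministic methods.* Take $n_t=2L+3$ and $O_t=v_t(v_{b(t)}\otimes v_{t-1})^T$, with unit vectors $v_t$ chosen as the method runs. Once $y_t$ has been selected, choose $v_t$ orthogonal to the blocks $U_t$ and $\Lambda_t$ of all of $y_0,\dots,y_t$. There are at most $2L+2$ such blocks, so this is possible.

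We must check that the answer at $y_t$ does not depend on the later choices. Up to signs, $F$ and $F'$ are the gradient and Hessian of $\frac\mu2\|u\|^2+\langle\lambda,g(u)\rangle$. The vectors $v_{t+1},\dots,v_L$ occur only in the terms
$$\kappa\,\langle v_j,\Lambda_j\rangle\,\langle v_{j-1},U_{j-1}\rangle\,\langle v_{b(j)},U_{b(j)}\rangle,\qquad j>t .$$
At $y_t$ the first two linear factors vanish, so the gradient of each term is zero. If $m$ divides $t$, then $b(j)\ge t$. The third factor then vanishes too, so the Hessian is also zero.

All answers are therefore consistent with the final map $F$. Both inner products in (19) are zero.

*Randomized methods.* Take $n_0\ge2L+2$ and $n_t=n_{b(t)}n_{t-1}$. Let $v_0$ be uniform on the unit sphere, let the $O_t$ be Haar distributed orthogonal matrices, and let all of these be independent. Fix the seed of the method.

We use a standard consequence of the invariance of Haar measure. Suppose a Haar matrix $O$ is probed adaptively by products $Ox$ and $O^Tx$, which determine it on a subspace $S$. Given the answers, its restriction to $S^\perp$ is a uniformly distributed isometry onto $(OS)^\perp$. This follows by applying invariance one product at a time.

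For $t\ge1$, define the following subspaces:

- $X_t$ is spanned by the blocks $U_{b(t)}$ of $y_0,\dots,y_{b(t)}$.
- $Y_t$ is spanned by the blocks $U_{t-1}$ of $y_0,\dots,y_{t-1}$.
- $W_t=(X_t^\perp\otimes Y_t^\perp)^\perp$.
- $S_t$ is spanned by $W_t$ and the vectors $O_t^T\Lambda_t$, where $\Lambda_t$ runs over the blocks of $y_0,\dots,y_{t-1}$.

Then $\dim S_t^\perp\ge(n_0-L)^2-L\ge n_0$.

A function value uses $O_t$ only through $O_t(U_{b(t)}\otimes U_{t-1})$ and $O_t^T\Lambda_t$. A Jacobian also uses $O_t$ on $U_{b(t)}\otimes\mathbb R^{n_{t-1}}+\mathbb R^{n_{b(t)}}\otimes U_{t-1}$. Every Jacobian taken before $y_t$ has index at most $b(t)$. Thus, given $v_0$ and the other matrices, the run up to the choice of $y_t$ can be simulated by adaptive probes that reveal $O_t$ exactly on $S_t$.

Let $\mathcal H_t$ be the $\sigma$-field generated by $v_0$, the matrices $O_j$ with $j\ne t$, and these probes with their answers. Let $\mathcal H_0$ be generated by all the $O_j$. The points $y_0,\dots,y_t$ and the vectors $v_j$ with $j<t$ are $\mathcal H_t$-measurable. It follows that $X_t$ is $\mathcal H_{b(t)}$-measurable, while $Y_t$, $W_t$, and $S_t$ are $\mathcal H_{t-1}$-measurable.

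We claim that every $\mathcal H_t$-measurable matrix $Z$ with $n_t$ columns and $\|Z\|_F\le1$ satisfies
$$\mathbb E\|Zv_t\|^2\le(4L)^t/n_0.\tag{20}$$
For $t=0$ this follows from the uniform distribution of $v_0$.

For $t\ge1$, put $\pi=v_{b(t)}\otimes v_{t-1}$ and write $\Pi_S$ for the orthogonal projection onto $S$. Given $\mathcal H_t$, the vector $O_t\Pi_{S_t}\pi$ is fixed. The vector $O_t\Pi_{S_t^\perp}\pi$ is uniform on a centered sphere of radius at most one, in a space of dimension at least $n_0$. Since their sum is $v_t$,
$$\mathbb E\|Zv_t\|^2\le\mathbb E\|\Pi_{S_t}\pi\|^2+1/n_0 .$$
Choose an $\mathcal H_{t-1}$-measurable orthonormal basis $\{Z_i\}$ of $S_t\cap W_t^\perp$. It has at most $L$ elements, which we regard as $n_{b(t)}\times n_{t-1}$ matrices. Then
$$\|\Pi_{S_t}\pi\|^2\le\|\Pi_{X_t}v_{b(t)}\|^2+\|\Pi_{Y_t}v_{t-1}\|^2+\sum_i\|Z_iv_{t-1}\|^2 .$$
Both projections on the right have rank at most $L$. By the induction hypothesis, the expectation of the right side is at most $3L(4L)^{t-1}/n_0$. This proves (20).

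Apply (20) with $t=L$, taking for $Z$ the transposes of the blocks $U_L$ and $\Lambda_L$ of the output. By Markov's inequality, (19) holds with probability at least $9/10$ when $n_0$ is large. The required $n_0$ does not depend on the seed. Averaging over the seed, we find one map $F$ for which (19) holds with probability at least $9/10$. ∎

## 6. The Optimal Number of Jacobian Evaluations

Let $N_m(\gamma,\varepsilon)$ be the least $N$ for which some $m$-step method with $N$ Jacobians achieves $\|y_{mN}-x_*\|\le\varepsilon$, with probability at least $1/2$, on every system satisfying Assumption 1. Define $N_m^u(\varepsilon)$ in the same way, with $\gamma=\infty$ and with the error measured only in $u$.

**Theorem 3.** *Fix $m,\delta,K,p$, a radius $r\in(0,r_0]$ with $r_0$ as in Theorem 1, and a number $\ell>0$. As $\gamma\to\infty$, uniformly for $\gamma^{-\ell}\le\varepsilon\le r/3$,*
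$$N_m(\gamma,\varepsilon)=\Big(\frac{2^m}{2^m-1}+o(1)\Big)\frac{\ln\gamma}{\ln\ln\gamma}.\tag{21}$$
*As $\varepsilon\to0$,*
$$N_m^u(\varepsilon)=\Big(\frac{2^{m+1}}{2^m-1}+o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.\tag{22}$$
*Both formulas also hold if only deterministic methods are allowed.*

*Proof.* As $y\to\infty$, the relation $\theta N\ln N+O(N)=y$ implies $N=(1/\theta+o(1))\,y/\ln y$.

By Theorem 2, $N$ Jacobians cannot guarantee error $r/3$ when $(CN)^{\theta N}\le\gamma$. This gives the lower bound in (21).

By Theorem 1, $E(x_{mN})\le2\delta\sqrt\gamma\,N^{-\theta N/2}$. So Lemma 3 applies once $\theta N\ln N\ge\ln\gamma+2\ln(2\delta/c)$. A further $O(\ln\ln\gamma)$ Newton steps give error $\gamma^{-\ell}$. This proves the upper bound in (21) with a deterministic method.

Formula (22) follows in the same way from the first inequalities in (7) and (18). ∎

**Remark 2.** Taking $\varepsilon$ of order $\gamma^{-1/p}$ shows that (21) is also the cost of entering a ball of the size considered in [2]. The leading constant is $2$ with the information used by Newton-PGSS, and $4/3$ with that used by modified Newton-PGSS. It does not depend on the Hölder exponent.

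**Remark 3.** Suppose that one Jacobian costs as much as $\chi$ function values. The leading constant of the total evaluation cost is then $(m+\chi)/(1-2^{-m})$. Replacing $m$ by $m+1$ lowers it exactly when $\chi>2^{m+1}-m-2$. So the choice $m=2$ made in [2] minimizes this constant exactly when $1\le\chi\le4$.

## 7. Conclusions

Under Assumption 1, with $m$ and a small initial radius fixed, the saddle point structure allows superlinear convergence of $u$ at a rate independent of the conditioning. The best such rate is $N^{-(1-2^{-m})N/2}$, up to a factor exponential in $N$. No change of shifts, forcing terms, or inner solver can take the methods of [2] beyond it. Algorithm 1 attains it; we do not claim that the unmodified methods do.

The lower bound is a worst-case statement in which the dimension grows with $N$, so it is consistent with higher-order convergence on each fixed system. The upper bound assumes exact linear solves, and the radius $r_0$ is very conservative. We have made no numerical tests. The optimal trade-off between Jacobians and inner PGSS iterations remains to be determined.
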